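\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\Q}{\mathsf Q}
\newcommand{\hQ}{\hat{\mathsf Q}}
\newcommand{\E}{\mathsf E}
\newcommand{\hE}{\hat{\mathsf E}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\TL}{\mathrm{TL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dW}{d_{\mathrm W^2}}
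\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Laplace Learning on Wasserstein Space\\ without the Manifold Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known continuum limits of Laplace Learning on Wasserstein space require the data to lie on a finite-dimensional submanifold. We construct explicit graph weights, with a length scale computed from the data, that are consistent for \emph{every} Borel probability measure on the Wasserstein space. For each $1<p<\infty$, the graph $p$-Dirichlet energy $\Gamma$-converges almost surely to an explicit multiple of the $p$-Cheeger energy, and the minimisers of the learning problem converge. For $p=2$, the resolvents, the heat semigroup and all min--max eigenvalues of the graph Laplacian converge to those of the Wasserstein Laplacian. No dimension bound, density, doubling property or Poincar\'e inequality is assumed. We also show that the energy with the usual weights can collapse to zero on infinite-dimensional data.
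\end{abstract}

\section{Introduction}

In many classification problems each observation is a point cloud, such as the cells of a blood sample or a scanned surface, and is naturally treated as a probability measure. Laplace Learning \cite{ZGL} propagates labels between observations by minimising a Dirichlet energy on a graph. Antony Oliver, Roberts, Sch\"onlieb and Thorpe \cite{AORST} found the large data limit of this energy when the measures lie on a finite-dimensional submanifold of the Wasserstein space. Their proof works in the parameter domain of the submanifold, and so leaves open what happens when the data have infinitely many degrees of freedom. We give an answer that needs no assumption on the law of the data.

Let $\cP$ be the set of probability measures on $\R^k$ with finite second moment, with the $2$-Wasserstein distance $\dW$. Let $\PP$ be any Borel probability measure on $\cP$. We draw $\mu_1,\dots,\mu_n$ independently from $\PP$, and observe only the empirical measure $\hat\mu_i$ of $m$ samples from each $\mu_i$. The canonical continuum energy is the Cheeger energy
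\begin{equation}\label{eq:Ch}
\Ch_p(f)=\inf\Big\{\liminf_{j\to\infty}\int(\operatorname{lip}f_j)^p\dd\PP:\ f_j\text{ bounded and Lipschitz},\ f_j\to f\text{ in }L^p(\PP)\Big\},
\end{equation}
where $\operatorname{lip}f(\mu)$ is the limit of the Lipschitz constants of $f$ on $\dW$-balls shrinking to $\mu$. For $p=2$ this is a Dirichlet form \cite{FSS}. We call its non-negative self-adjoint operator $\Delta_\PP$ the Wasserstein Laplacian.

In finite dimensions, the usual weights $\eta(\dW(\mu_i,\mu_j)/\eps)$ give a limit weighted by the square of the sampling density. In infinite dimensions the ``square'' of $\PP$ can be singular to $\PP$, and the energy can collapse (Section~\ref{sec:example}). We therefore use different weights, which are built from the Wasserstein metric tensor instead of the distance.

Fix smooth features $\varphi_1,\dots,\varphi_N$ on $\R^k$, write $\mu(\varphi)=\int\varphi\dd\mu$, and set
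\[
M(\mu)=\big(\mu(\varphi_\alpha)\big)_{\alpha\le N},\qquad
G(\mu)=\big(\mu(\nabla\varphi_\alpha\cdot\nabla\varphi_\beta)\big)_{\alpha,\beta\le N},\qquad
\Sigma(\mu)=G(\mu)+\gamma\,\Id,
\]
where $\gamma>0$ is small. Let $q_\mu$ be the Gaussian density on $\R^N$ with mean $M(\mu)$ and covariance $\eps^2\Sigma(\mu)$, and let $q_i=q_{\hat\mu_i}$. For a function $f$ on the vertex set $[n]=\{1,\dots,n\}$, define
\begin{equation}\label{eq:weights}
W_{ij}=\int_{\R^N}\frac{q_i(z)q_j(z)}{\sum_{l=1}^nq_l(z)}\dd z,\qquad
\cE_n(f)=\frac1{n\eps^p}\sum_{i,j=1}^nW_{ij}|f(i)-f(j)|^p,\qquad
\cL_n=\frac{\Id-W}{\eps^2}.
\end{equation}
The matrix $W$ is symmetric and doubly stochastic, with positive entries. Its random walk adds noise to the features of the current vertex, and then draws the next vertex from the posterior distribution. No transport problem has to be solved, and no dimension appears in the normalisation. The limit will be
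\[
\cE_\infty=\sigma_p\,\Ch_p,\qquad \sigma_p=\EE|Y|^p .
\]
Here and below, $Y=Y_1-Y_2$ for independent standard normal variables $Y_1,Y_2$.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Variational convergence for every data distribution.} Theorem~\ref{thm:gamma} shows that $\cE_n$ $\Gamma$-converges to $\cE_\infty$ for every $\PP$ and every $1<p<\infty$. Theorem~\ref{thm:compact} gives a necessary and sufficient condition for compactness. The length scale can be chosen without any knowledge of $\PP$.
\item \textbf{Convergence of minimisers and spectra.} Theorem~\ref{thm:learning} proves consistency of Laplace Learning with noisy labels, and allows the labelled fraction to vanish. Theorem~\ref{thm:spectral} proves that $\cL_n$ converges spectrally to $\Delta_\PP$. Neither result needs compactness.
\item \textbf{Failure of the usual weights.} Proposition~\ref{prop:example} gives a regular infinite-dimensional example in which $\Delta_\PP$ has discrete spectrum, while the energy of \cite{AORST} degenerates.
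\end{enumerate}
We do not obtain rates of convergence or treat $p=1$, and labels are imposed by a penalty.

\subsection{Related Works}

\paragraph{Consistency Results:} We use the $\TL^p$ framework of Garc\'ia Trillos and Slep\v cev \cite{GTS}, which was applied to Laplace Learning in \cite{ST}. Two papers are closest to ours. The first is \cite{AORST}, which treats Wasserstein submanifolds and conjectures convergence of the graph Laplacian for its weights. The second is by Zhong, Korolev and Thorpe \cite{ZKT}. For Gaussian data in a Hilbert space, they prove convergence of a degree-normalised energy at a fixed $C^2$ function, letting first $n\to\infty$ and then $\eps\to0$. Xu \cite{Xu} proves pointwise convergence of graph Laplacians on finite-dimensional families of measures. Bungert and Slep\v cev \cite{BS} treat unions of manifolds of different dimensions, where normalisation already matters.

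On doubling spaces, limits of discrete energies are known to be comparable to the Cheeger energy \cite{ACD,BLS}. At a fixed length scale, spectral stability on general metric spaces is studied in \cite{BIK,Divol}. Our comparison of $\PP$ with the sample is in the spirit of the relative Prokhorov closeness used there.

\paragraph{Origins of the Method:} The normalisation in \eqref{eq:weights} is that of a two-step Gibbs sampler. Versions of it appear in anchor graphs \cite{LHC} and in the bi-stochastic kernels of Coifman and Hirn \cite{CH}. For Sinkhorn normalisation on manifolds, see \cite{MC,CL}. The covariance $G(\mu)$ is that of Dean's fluctuation equation \cite{Dean}.

The main result we import is the density of cylinder functions, due to Fornasier, Savar\'e and Sodini \cite{FSS,Sodini}. We describe tangent fields through divergences, as in \cite{BBS}. Our eigenvalue lower bound adapts the optimal-bias form of the Cram\'er--Rao inequality \cite{BE}. For general $p$ we need a Bernstein--von Mises theorem for the arbitrary, possibly singular, prior $\PP$. We prove it along tangent directions by Stein's method, which is used for regular semiparametric models in \cite{Rosa}.

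\medskip
Section~\ref{sec:main} lists the assumptions and results, and Section~\ref{sec:back} collects background. Section~\ref{sec:proofs} contains the convergence proofs. Section~\ref{sec:example} gives the counterexample.

\section{Assumptions and Main Results}\label{sec:main}

Throughout, $1<p<\infty$ and $p'=p/(p-1)$.

\begin{assumption} Data.
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} $\PP$ is a Borel probability measure on $\cP$, and $\mu_1,\mu_2,\dots$ are iid with law $\PP$.
\item\label{A2} $\hat\mu_i=\frac1{m_n}\sum_{j\le m_n}\delta_{x^{(i)}_j}$, where, given all the $\mu_i$, the points $x_j^{(i)}\sim\mu_i$ are independent. Moreover $m_n/\log n\to\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption} Features.
\begin{enumerate}[label=\textbf{B.\arabic*}]
\item\label{B1} $(\varphi_\alpha)_{\alpha\ge1}$ lists positive multiples of all the functions $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$ with $\omega\in\mathbb Q^k$. They are scaled so that $\sum_\alpha\max_{0\le j\le2}\|\nabla^j\varphi_\alpha\|_\infty^2\le1$. The number of features used is $N=N_n\to\infty$.
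\end{enumerate}
\end{assumption}

Define the pseudometric $d_n$ by
\[
d_n(\mu,\nu)^2=|M(\mu)-M(\nu)|^2+\|G(\mu)-G(\nu)\|_{\rm HS}^2,
\]
and write $B(\mu,r)$ for its open balls. Let $d_\infty$ be defined in the same way using all the features. Then $d_n\le d_\infty\le\sqrt5\,\dW$, and $(\cP,d_\infty)$ is totally bounded with diameter less than $4$.

\begin{assumption} Length scale. The parameters $\eps=\eps_n$ and $\gamma=\gamma_n$ are chosen by \emph{either} of the following rules.
\begin{enumerate}[label=\textbf{C.\arabic*}]
\item\label{C1} (Deterministic.) $\gamma_n\to0$ and $\eps_n/\gamma_n\to0$. With $r_n=\eps_n\gamma_n$ and $\kappa_n=\inf_{\mu\in\operatorname{spt}\PP}\PP(B(\mu,r_n))$, we have $n\kappa_n\gg\log n$ and $m_nr_n^2\gg\log n$.
\item\label{C2} (Data-driven.) Fix $\varrho_n\to0$ with $m_n\varrho_n^2\gg\log n$ and $\varrho_n\ge n^{-1/(2p)}$ for large $n$. Let $r_n$ be the smallest $r\in2^{\mathbb Z}\cap[\varrho_n,\infty)$ such that
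\[
\#\{j\in[n]:d_n(\hat\mu_i,\hat\mu_j)<r\}\ge\sqrt n\qquad\text{for every }i\in[n].
\]
Set $\eps_n=r_n^{2/3}$, $\gamma_n=r_n^{1/3}$ and $\kappa_n=1/(4\sqrt n)$.
\end{enumerate}
\end{assumption}

\begin{remark}
Rule \ref{C2} places no restriction on $\PP$. The choice $\varrho_n=\max\{1/\log n,(\log n/m_n)^{1/3}\}$ serves all $p$ at once.

Rule \ref{C1} is a connectivity condition. On the $d$-dimensional submanifolds of \cite{AORST} we have $\kappa_n\ge cr_n^d$. Letting $\gamma_n\to0$ slowly, we may then take any $\eps_n\to0$ with $\eps_n\gg(\log n/n)^{1/d}$ and $m_n\eps_n^2\gg\log n$, whatever the value of $k$. Our limit is weighted by the sampling density, whereas that of \cite{AORST} is weighted by its square.
\end{remark}

Under these assumptions, the following statements hold with probability one.
\begin{itemize}
\item \textbf{Compactness.} All sequences with bounded $L^p$ norm and bounded energy are relatively compact in $\TL^p$ if and only if the embedding $H^{1,p}(\PP)\subset L^p(\PP)$ is compact (Theorem~\ref{thm:compact}).
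\item \textbf{$\Gamma$-Convergence.} $\cE_n\xrightarrow{\Gamma}\sigma_p\Ch_p$ in $\TL^p$ (Theorem~\ref{thm:gamma}).
\item \textbf{Minimisers.} If enough vertices are labelled, for example a fixed fraction, the Laplace Learning solutions converge in $\TL^p$ to the continuum solution (Theorem~\ref{thm:learning}).
\item \textbf{Laplace Operator.} The resolvents, heat semigroup and min--max eigenvalues of $\cL_n$ converge to those of $\Delta_\PP$. So do the eigenspaces below the essential spectrum (Theorem~\ref{thm:spectral}).
\end{itemize}

\section{Background}\label{sec:back}

\subsection{Optimal Transport}

The space $(\cP,\dW)$ is complete and separable. The empirical measures of each $\mu\in\cP$ converge to $\mu$ in $\dW$ almost surely. The maps $\mu\mapsto\mu(\varphi_\alpha)$ are continuous and separate points, so they generate the Borel $\sigma$-algebra.

\begin{lemma}\label{lem:sep}
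Let $(U_n,U_n')$ be random pairs in $\cP$ with tight marginal laws. If $U_n(\varphi_\alpha)-U'_n(\varphi_\alpha)\to0$ in probability for every $\alpha$, then $\dW(U_n,U_n')\to0$ in probability.
\end{lemma}

\begin{proof}
The joint laws are tight, and each weak limit is concentrated on the diagonal.
\end{proof}

\subsection{The $\TL^p$ Topology}

We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $\|f\|_{p,n}^p=\frac1n\sum_i|f(i)|^p$. Following \cite{GTS,AORST}, functions $f_n:[n]\to\R$ converge to $f\in L^p(\PP)$ in $\TL^p$ if
\[
\inf\ \EE\big[(\dW(X,\hat\mu_I)\wedge1)^p+|f_n(I)-f(X)|^p\big]\to0 .
\]
The infimum is over couplings of $X\sim\PP$ and $I$ uniform on $[n]$. We truncate the distance because $\PP$ need not have moments.

\begin{lemma}\label{lem:TL}
For each $n$ let $(X,I)$ be a random pair with $X\sim\PP$. Suppose that $n\operatorname{Prob}(I=i)\to1$ uniformly in $i$, and that $\dW(X,\hat\mu_I)\to0$ in probability. Then $f_n\to f$ in $\TL^p$ if and only if $\EE|f_n(I)-f(X)|^p\to0$.
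\end{lemma}

\begin{proof}
For bounded continuous $\Phi$ we have $\Phi(\hat\mu_I)-\Phi(X)\to0$ in $L^p$. Hence $\EE|f_n(I)-f(X)|^p\to0$ implies
\[
\|f_n-\Phi(\hat\mu_\cdot)\|_{p,n}\to\|f-\Phi\|_p\qquad\text{for all such }\Phi .
\]
Conversely, this property gives $\limsup_n\|f_n(I)-f(X)\|_{L^p}\le2\|f-\Phi\|_p$, which can be made arbitrarily small. So the condition does not depend on the choice of pairs. Pairs with $I$ exactly uniform exist, because the hypotheses imply that $\frac1n\sum_i\delta_{\hat\mu_i}\to\PP$ weakly.
\end{proof}

\subsection{Sobolev Spaces on Wasserstein Space}

Let $H^{1,p}=H^{1,p}(\PP)$ be the set of $f\in L^p(\PP)$ with $\Ch_p(f)<\infty$, normed by $(\|f\|_p^p+\Ch_p(f))^{1/p}$. The functional $\Ch_p$ is convex and lower semicontinuous, and does not increase under truncation.

Write $\langle\cdot,\cdot\rangle_\mu$ and $|\cdot|_\mu$ for the inner product and norm of $L^2(\mu;\R^k)$. We often omit the subscript. Let $\LL^p$ be the space of Borel fields $(\mu,x)\mapsto v_\mu(x)\in\R^k$ with $\|v\|_p^p=\int|v_\mu|_\mu^p\dd\PP<\infty$. As an $L^p$ space of sections of Hilbert spaces, it is uniformly convex and has dual $\LL^{p'}$.

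The algebra $\cC$ of cylinder functions consists of the maps $\Phi(\mu)=\Psi(\mu(\phi_1),\dots,\mu(\phi_J))$ with $\phi_j\in C_b^1(\R^k)$ and $\Psi\in C_b^1(\R^J)$. Their gradients are
\[
D\Phi(\mu)=\sum_j\partial_j\Psi(\mu(\phi_1),\dots,\mu(\phi_J))\,\nabla\phi_j .
\]

\begin{theorem}[\cite{FSS} for $p=2$, \cite{Sodini} for $1<p<\infty$]\label{thm:FSS}
Let $\PP$ be any Borel probability measure on $\cP$. Each $\Phi\in\cC$ is Lipschitz, and $\operatorname{lip}\Phi(\mu)=|D\Phi(\mu)|_\mu$. For each $f\in H^{1,p}$ there are $\Phi_j\in\cC$ with $\Phi_j\to f$ in $L^p(\PP)$ and $\|D\Phi_j\|_p^p\to\Ch_p(f)$.
\end{theorem}

We need some further notation.
\begin{itemize}
\item $\cC_0\subset\cC$ is the subclass with $\phi_j=\varphi_j$ and $\Psi\in C_c^\infty$.
\item For a finitely supported sequence $b$, put $\varphi_b=\sum_\alpha b_\alpha\varphi_\alpha$. Let $T_\mu$ be the closure of $\{\nabla\varphi_b\}_b$ in $L^2(\mu;\R^k)$.
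\item $\cG$ is the closure of $\{(\Phi,D\Phi):\Phi\in\cC\}$ in $L^p(\PP)\times\LL^p$.
\item $\cD$ is the set of $v\in\LL^{p'}$ for which there is $D^*v\in L^{p'}(\PP)$ such that $\int\langle D\Phi,v\rangle\dd\PP=\int\Phi\,D^*v\dd\PP$ for all $\Phi\in\cC$. Its closure in $\LL^{p'}$ is $\cT$.
\item A \emph{unit tangent field} is a field $e\in\cT$ with $e_\mu\in T_\mu$ and $|e_\mu|\in\{0,1\}$ for almost every $\mu$.
\end{itemize}
Since the features generate the Borel sets, each bounded Borel function is the almost everywhere limit of a uniformly bounded sequence in $\cC_0$. In particular, $D^*v$ is unique.

\begin{lemma}\label{lem:sob}
\begin{enumerate}
\item The pairs $(\Phi,D\Phi)$ with $\Phi\in\cC_0$ are dense in $\cG$.
\item $f\in H^{1,p}$ if and only if $(f,w)\in\cG$ for some $w$. The unique such $w$ of least norm, denoted by $\nabla f$, satisfies $\Ch_p(f)=\|\nabla f\|_p^p$.
\item If $f\in L^p(\PP)$ and $|\int fD^*v\dd\PP|\le C\|v\|_{p'}$ for all $v\in\cD$, then $f\in H^{1,p}$ and $\int fD^*v\dd\PP=\int\langle\nabla f,v\rangle\dd\PP$ for all $v\in\cD$.
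\item If $c\in\cC$ and $v\in\cD$, then $cv\in\cD$ and $D^*(cv)=cD^*v-\langle Dc,v\rangle$. The space $\cT$ is stable under multiplication by bounded Borel functions of $\mu$.
\item If $f\in H^{1,p}$, then $e_f=\nabla f/|\nabla f|$, with $0/0=0$, is a unit tangent field.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Approximate $\phi_j\in C_b^1$ by functions in $C_c^\infty$, these by their periodisations with large periods in $2\pi\mathbb N$, and those by trigonometric polynomials. At each stage the functions and their gradients converge pointwise and boundedly, so dominated convergence applies. Finally, mollify and cut off $\Psi$.

2. If $(f,w)\in\cG$, then $\Ch_p(f)\le\|w\|_p^p$ by \eqref{eq:Ch}. Conversely, take $\Phi_j$ from Theorem~\ref{thm:FSS}. The subspace $\cG$ is weakly closed, so a weak limit point $w$ of $D\Phi_j$ satisfies $(f,w)\in\cG$ and $\|w\|_p^p\le\Ch_p(f)$. Uniqueness follows from strict convexity.

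3. The annihilator of $\cG$ is $\{(-D^*v,v):v\in\cD\}$. Therefore
\begin{equation}\label{eq:bipolar}
(f,w)\in\cG\iff\int fD^*v\dd\PP=\int\langle w,v\rangle\dd\PP\quad\text{for all }v\in\cD .
\end{equation}
Under the stated bound, the Hahn--Banach theorem provides such a $w$.

4. The first claim is the product rule. The second follows by bounded approximation.

5. By \eqref{eq:bipolar}, $w=\nabla f$ has least norm in $w+\cD^\perp$. Taking the first variation gives $|w|^{p-2}w\in(\cD^\perp)^\perp=\cT$. Multiply by $|w|^{1-p}1_{\{|w|>1/j\}}$ and let $j\to\infty$ to get $e_f\in\cT$. Part 1 shows that $w_\mu\in T_\mu$ almost everywhere.
\end{proof}

\subsection{$\Gamma$-Convergence}

We say that $\cE_n$ $\Gamma$-converges to $\cE_\infty$ in $\TL^p$ if two conditions hold for each $f\in L^p(\PP)$:
\begin{enumerate}
\item every sequence $f_n\to f$ satisfies $\liminf_n\cE_n(f_n)\ge\cE_\infty(f)$;
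\item some sequence $f_n\to f$, called a recovery sequence, satisfies $\limsup_n\cE_n(f_n)\le\cE_\infty(f)$.
\end{enumerate}
In almost sure statements the null set does not depend on $f$ or on $(f_n)$.

\section{Proofs}\label{sec:proofs}

Throughout this section we assume \ref{A1}, \ref{A2}, \ref{B1}, and one of \ref{C1} and \ref{C2}. Constants $C$ do not depend on $n$. Every argument also applies along subsequences.

\subsection{Compactness}

The first lemma contains everything we need about the randomness of the unlabelled data.

\begin{lemma}\label{lem:cells}
With probability one, $r_n\to0$ and $\frac1n\sum_i\delta_{\hat\mu_i}\to\PP$ weakly. Moreover, for large $n$ there is a Borel partition of $\cP$ into finitely many cells $C_l$ and a remainder $R$ such that:
\begin{enumerate}
\item $\PP(C_l)\ge\kappa_n$, and $d_n(\mu,\hat\mu_i)\le13r_n$ whenever $\mu,\mu_i\in C_l$;
\item the numbers $n_l=\#\{i\in[n]:\mu_i\in C_l\}$ satisfy $n_l/(n\PP(C_l))\to1$ uniformly in $l$;
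\item $R$ contains none of $\mu_1,\dots,\mu_n$, and $\PP(R)=o(\kappa_n\eps_n^p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All failure probabilities below are summable in $n$, so the Borel--Cantelli lemma applies. Under \ref{C1}, put $\varrho_n=r_n$.

\emph{Step 1: sampling errors.} The variables $\dW(\mu_i,\hat\mu_i)\wedge1$ are iid and their mean tends to zero. By Hoeffding's inequality, so does their average. Since $\frac1n\sum_i\delta_{\mu_i}\to\PP$ weakly almost surely, the same holds for $\frac1n\sum_i\delta_{\hat\mu_i}$.

Given $\mu_i$, the distance $d_n(\mu_i,\hat\mu_i)$ is the norm of the centred average of $m_n$ iid vectors of norm at most $\sqrt2$. By McDiarmid's inequality, it exceeds $\sqrt{2/m_n}+t$ with probability at most $e^{-m_nt^2/4}$. Hence $\max_id_n(\mu_i,\hat\mu_i)\le\varrho_n$ for large $n$.

\emph{Step 2: the partitions.} Take $r=r_n$ under \ref{C1}. Under \ref{C2}, consider each of the $O(\log n)$ dyadic numbers $r\in[\varrho_n,4]$. Let $H=\{\mu:\PP(B(\mu,3r))\ge\kappa_n\}$. Choose a maximal family of points $\nu_l\in H$ at mutual $d_n$-distance at least $6r$. It has at most $1/\kappa_n$ members.

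Assign each point of $\bigcup_lB(\nu_l,6r)$ to its nearest centre, breaking ties by index. This defines the cells, and $R$ is the complement of their union. Then
\[
B(\nu_l,3r)\subset C_l\subset B(\nu_l,6r),\qquad R\cap H=\emptyset .
\]
These partitions are deterministic. Bernstein's inequality and a union bound give $|n_l/(n\PP(C_l))-1|\le C\sqrt{\log n/(n\kappa_n)}$ for all of them. We use the partition with $r=r_n$. This proves 1 and 2. Under \ref{C1} we have $\operatorname{spt}\PP\subset H$, so $\PP(R)=0$ and the proof is complete.

\emph{Step 3: the data-driven scale.} Fix one of the dyadic values $r$. Given $\mu_i\notin H$, the probability that $B(\mu_i,3r)$ contains at least $\sqrt n$ of the $\mu_j$ is at most $e^{-c\sqrt n}$. Also, if $\PP(R)>4\log n/n$, then $R$ misses the sample with probability at most $n^{-4}$. So for large $n$ neither event occurs for any $i$ or $r$.

For $r=r_n$, Step 1 and \ref{C2} show that each ball $B(\mu_i,3r)$ contains at least $\sqrt n$ of the $\mu_j$. Hence all the $\mu_i$ lie in $H$, and $\PP(R)\le4\log n/n$. Since $\kappa_n\eps_n^p\ge n^{-5/6}/4$, this gives 3.

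Finally, fix a dyadic $r$ and cover $\operatorname{spt}\PP$ by finitely many $d_\infty$-balls of radius $r/8$ centred in $\operatorname{spt}\PP$. Each has positive mass, and so eventually contains at least $\sqrt n$ sample points. Once also $\varrho_n\le r/8$, we have $r_n\le r$. Thus $r_n\to0$.
\end{proof}

From now on we fix a realisation of the data for which Lemma~\ref{lem:cells} holds. Under either rule, $r_n=\eps\gamma$, $\gamma\to0$ and $\eps/\gamma\to0$.

We next collect Gaussian estimates whose constants do not depend on $N$. For $\mu\in\cP$ and $v\in L^2(\mu;\R^k)$, the derivatives of $M$ and $G$ in the direction $v$ are
\[
Av=\big(\langle\nabla\varphi_\alpha,v\rangle_\mu\big)_{\alpha\le N},\qquad
\dot G=\big(\langle\nabla(\nabla\varphi_\alpha\cdot\nabla\varphi_\beta),v\rangle_\mu\big)_{\alpha,\beta\le N}.
\]
We have $G(\mu)=AA^*$, $A^*b=\nabla\varphi_b$ and $\|\dot G\|_{\rm HS}\le2|v|$. With $\Sigma=\Sigma(\mu)$, define the following functions of $(\mu,z)$:
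\[
\xi=\frac{z-M(\mu)}\eps,\qquad \zeta_v=\xi\cdot\Sigma^{-1}Av,\qquad
S_v=\zeta_v+\frac\eps2\big(\xi\cdot\Sigma^{-1}\dot G\Sigma^{-1}\xi-\operatorname{tr}(\Sigma^{-1}\dot G)\big).
\]

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item For each $t\in\R$, $\int(q_\nu/q_\mu)^tq_\mu\dd z\to1$ uniformly over pairs with $d_n(\mu,\nu)\le13r_n$.
\item For $b\in\R^N$, the variable $\zeta_v-b\cdot\xi$ is centred Gaussian under $q_\mu$, with variance at most $|v-\nabla\varphi_b|^2+\gamma|b|^2$. In particular, $\zeta_v$ has variance at most $|v|^2$. For $1\le t<\infty$,
\[
\|S_v-\zeta_v\|_{L^t(q_\mu)}\le C_t(\eps/\gamma)|v| .
\]
\item Let $u$ be bounded and Borel, $\psi\in C_b^1(\R)$ and $b\in\R^N$. Then $\Phi(\mu)=\int u(z)\psi(b\cdot\xi)q_\mu(z)\dd z$ belongs to $\cC$, and
\begin{equation}\label{eq:score}
\eps\langle D\Phi(\mu),v\rangle=\int u(z)\big[\psi(b\cdot\xi)S_v-\langle\nabla\varphi_b,v\rangle\psi'(b\cdot\xi)\big]q_\mu(z)\dd z .
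\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
1. After an affine change of variables, $q_\mu$ is standard and $q_\nu$ has mean $\delta$ and covariance $\operatorname{diag}(1+s_\alpha)$. Here $|\delta|\le13r_n/(\eps\sqrt\gamma)=13\sqrt\gamma$ and $|s|\le13r_n/\gamma=13\eps$, in Euclidean norm. The integral equals
\[
\prod_\alpha\frac{(1+s_\alpha)^{(1-t)/2}}{(1+(1-t)s_\alpha)^{1/2}}\exp\Big(\frac{t(t-1)\delta_\alpha^2}{2(1+(1-t)s_\alpha)}\Big)=\exp\big(O_t(|s|^2+|\delta|^2)\big).
\]

2. The vector $\xi$ has covariance $\Sigma=AA^*+\gamma\,\Id$. The variance in question is therefore
\[
\langle v,A^*\Sigma^{-1}Av\rangle-2\langle v,A^*b\rangle+|A^*b|^2+\gamma|b|^2,
\]
and $A^*\Sigma^{-1}A\le\Id$. The difference $S_v-\zeta_v$ is a centred quadratic form in a standard Gaussian vector. Its matrix has Hilbert--Schmidt norm at most $\eps|v|/\gamma$, and this norm controls all its moments.

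3. The function $\Phi$ is a $C^1$ function of $(M,G)$ near the compact set $\{|M|\le1,\ 0\le G\le\Id\}$. The entries of $M$ and $G$ are integrals of $C_b^1$ functions, so $\Phi\in\cC$. In the direction $v$, the derivative of $\log q_\mu$ is $S_v/\eps$ and that of $\xi$ is $-Av/\eps$. Differentiating under the integral gives \eqref{eq:score}.
\end{proof}

We compare the graph with the continuum through two laws for a triple $(X,I,Z)\in\cP\times[n]\times\R^N$.
\begin{itemize}
\item Under $\hQ_n$, $I$ is uniform. Given $I$, we draw $Z\sim q_I$ and, independently, $X$ from $\PP$ conditioned on the cell of $\mu_I$.
\item Under $\Q_n$, $X\sim\PP$. Given $X$, we draw $Z\sim q_X$ and, independently, $I$ uniformly among the $i$ with $\mu_i$ in the cell of $X$. If $X\in R$, then $I$ is uniform on $[n]$.
\end{itemize}
Their expectations are written $\hE$ and $\E$. By Lemma~\ref{lem:cells}, the ratio of the two laws of $(X,I)$ tends to $1$ uniformly on $\{X\notin R\}$. Together with Lemma~\ref{lem:gauss}(1) for $t=2$, this gives
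\begin{equation}\label{eq:TV}
\|\hQ_n-\Q_n\|_{\rm TV}\to0 .
\end{equation}
By Lemmas~\ref{lem:sep} and~\ref{lem:cells}, the law $\Q_n$ satisfies the hypotheses of Lemma~\ref{lem:TL}. Hence
\begin{equation}\label{eq:TLQ}
f_n\to f\text{ in }\TL^p\iff\E|f_n(I)-f(X)|^p\to0 .
\end{equation}

We extend $\hQ_n$ by a copy $(X',I')$ of $(X,I)$ that is conditionally independent given $Z$. A prime on a function of $(X,I,Z)$ means evaluation at $(X',I',Z)$. The pair $(I,I')$ has law $W_{ij}/n$. Thus, for any $u:\R^N\to\R$,
\begin{equation}\label{eq:rep}
\cE_n(f)=\hE|F-F'|^p,\qquad\text{where }F(i,z)=\frac{u(z)-f(i)}\eps .
\end{equation}

Put $\bar p=(1+p)/2$, with conjugate exponent $\bar p'$. Define the mixed norm $[F]_n=\big(\E\|F(I,\cdot)\|^p_{L^{\bar p}(q_X)}\big)^{1/p}$. It dominates the norm of $L^{\bar p}(\Q_n)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
|\E[F(I,Z)K(X,Z)]|\le[F]_n\Big(\int\|K(\mu,\cdot)\|_{L^{\bar p'}(q_\mu)}^{p'}\dd\PP(\mu)\Big)^{1/p'} .
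\end{equation}
For $f:[n]\to\R$, define
\[
u_f=\frac{\sum_jf(j)q_j}{\sum_jq_j},\qquad F_f(i,z)=\frac{u_f(z)-f(i)}\eps,\qquad g_f(\mu)=\int u_f\,q_\mu\dd z,
\]
and set $\bar f(i)=g_f(\nu_l)$ when $\mu_i\in C_l$. The function $g_f\in\cC$ is a smoothed extension of $f$ to all of $\cP$, and $\bar f$ is constant on cells. The functions $u_f$, $g_f$ and $\bar f$ are bounded by $\|f\|_\infty$.

\begin{lemma}\label{lem:transfer}
For large $n$ and all $f:[n]\to\R$,
\begin{gather}
\hE|F_f|^p\le\cE_n(f),\qquad [F_f]_n\le C\cE_n(f)^{1/p}+2\eps^{-1}\PP(R)^{1/p}\|f\|_\infty,\label{eq:t1}\\
\|Dg_f\|_p\le C[F_f]_n,\qquad\|g_f(X)-f(I)\|_{L^p(\Q_n)}\le\eps[F_f]_n,\label{eq:t2}\\
\|f-\bar f\|_{p,n}\le C\eps\,\cE_n(f)^{1/p}.\label{eq:t3}
\end{gather}
\end{lemma}

\begin{proof}
Since $u_f(Z)=\hE[f(I')\mid I,Z]$, the first bound is Jensen's inequality. If $\mu$ and $\mu_i$ share a cell, then H\"older's inequality and Lemma~\ref{lem:gauss}(1) give
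\begin{equation}\label{eq:change}
\|F_f(i,\cdot)\|_{L^{\bar p}(q_\mu)}\le C\|F_f(i,\cdot)\|_{L^p(q_i)} .
\end{equation}
On $R$ we use $|F_f|\le2\|f\|_\infty/\eps$. This proves \eqref{eq:t1}.

For all $\mu$ and $i$, \eqref{eq:score} and $\int S_vq_\mu\dd z=0$ give
\begin{equation}\label{eq:g}
\langle Dg_f(\mu),v\rangle=\int F_f(i,z)S_v\,q_\mu\dd z,\qquad g_f(\mu)-f(i)=\eps\int F_f(i,z)q_\mu\dd z .
\end{equation}
With Lemma~\ref{lem:gauss}(2), these identities imply \eqref{eq:t2}. The second identity at $\mu=\nu_l$, together with \eqref{eq:change}, implies \eqref{eq:t3}.
\end{proof}

\begin{theorem}[Compactness]\label{thm:compact}
With probability one, the following are equivalent.
\begin{enumerate}
\item The embedding $H^{1,p}(\PP)\subset L^p(\PP)$ is compact.
\item Whenever $\sup_n(\|f_n\|_{p,n}+\cE_n(f_n))<\infty$, each subsequence of $(f_n)$ has a further subsequence converging in $\TL^p$ to an element of $H^{1,p}(\PP)$.
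\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. By \eqref{eq:t3}, $\|\bar f_n\|_{p,n}$ is bounded. Each cell has at least $n\kappa_n/2$ vertices, so $\|\bar f_n\|_\infty\le C\kappa_n^{-1/p}$. Truncating $f_n$ at this level changes it by at most $|f_n-\bar f_n|$ and does not increase its energy. We may therefore assume that $\|f_n\|_\infty\le C\kappa_n^{-1/p}$.

Then $[F_{f_n}]_n$ is bounded, by \eqref{eq:t1} and Lemma~\ref{lem:cells}(3). By \eqref{eq:t2}, $g_{f_n}$ is bounded in $H^{1,p}$, so a subsequence converges in $L^p(\PP)$ to some $f\in H^{1,p}$. By \eqref{eq:t2} and \eqref{eq:TLQ}, $f_n\to f$ along this subsequence.

For the converse we use Lemma~\ref{lem:limsup} below, whose proof does not use the present theorem. Let $(f^j)$ be bounded in $H^{1,p}$. That lemma gives $n_1<n_2<\cdots$ and functions $f_{n_j}$ of bounded energy with $\E|f_{n_j}(I)-f^j(X)|^p\le1/j$. Put $f_n=0$ for all other $n$. By 2 and \eqref{eq:TLQ}, a subsequence of $(f^j)$ converges in $L^p(\PP)$.
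\end{proof}

\subsection{$\Gamma$-Convergence}

For uniformly bounded $f_n$, write $f_n\rightharpoonup f$ if $\E[f_n(I)h(X)]\to\int fh\dd\PP$ for all $h\in L^1(\PP)$. Convergence in $\TL^p$ implies this. Every uniformly bounded sequence has a subsequence converging in this sense, by weak-$*$ compactness of the functions $\E[f_n(I)\mid X=\cdot\,]$.

The next proposition is the key step. It says that along tangent directions, a bounded sequence of difference quotients is weakly linear in the noise.

\begin{proposition}\label{prop:stein}
Let $f_n:[n]\to\R$ and Borel $u_n:\R^{N_n}\to\R$ be uniformly bounded, and let $F_n=(u_n(Z)-f_n(I))/\eps$. Suppose that $f_n\rightharpoonup f$ and $\sup_n[F_n]_n<\infty$. Then $f\in H^{1,p}$. Moreover, let $e$ be a unit tangent field, $a$ a bounded Borel function vanishing on $\{e=0\}$, and $\chi\in C_b^1(\R)$. Then, with $\zeta=\zeta_e(X,Z)$,
\begin{equation}\label{eq:stein}
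\E\big[F_n\,a(X)\big(\chi(\zeta)-\EE\chi(Y_1)\big)\big]\to\EE[Y_1\chi(Y_1)]\int a\,\langle\nabla f,e\rangle\dd\PP .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: integration by parts.} Fix $v\in\cD$, a finitely supported $b$, and $\psi\in C_b^2(\R)$. Let $K$ be the square bracket in \eqref{eq:score}, evaluated at $(X,Z)$. The function $h(t)=\EE\psi(\sqrt tY_1)$ is $C^1$ on $[0,\infty)$, with $h'(t)=\frac12\EE\psi''(\sqrt tY_1)$. Set
\[
c_n(\mu)=\int\psi(b\cdot\xi)q_\mu\dd z=h(|\nabla\varphi_b|_\mu^2+\gamma|b|^2),\qquad c(\mu)=h(|\nabla\varphi_b|_\mu^2).
\]
Then $c\in\cC$, and $c_n\to c$ and $Dc_n\to Dc$ uniformly. Apply \eqref{eq:score} with $u=u_n$ and use the definition of $D^*v$. Then apply \eqref{eq:score} with $u=1$. This gives the exact identity
\[
\E[F_nK]=\E\big[u_n(Z)\psi(b\cdot\xi)D^*v(X)\big]-\E\big[f_n(I)\langle Dc_n,v\rangle(X)\big].
\]
By \eqref{eq:holder}, replacing $u_n(Z)$ by $f_n(I)$ in the first term costs $O(\eps)$. After this replacement we may integrate out $Z$. Lemma~\ref{lem:sob}(4) then yields
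\begin{equation}\label{eq:ibp}
\E[F_nK]=\E\big[f_n(I)\,(c_nD^*v-\langle Dc_n,v\rangle)(X)\big]+O(\eps)\to\int fD^*(cv)\dd\PP .
\end{equation}
For $\psi=1$ we have $K=S_v$ and $c=1$. So \eqref{eq:holder} gives $|\int fD^*v\dd\PP|\le C\|v\|_{p'}$. By Lemma~\ref{lem:sob}(3), $f\in H^{1,p}$, and for general $\psi$ the limit in \eqref{eq:ibp} is $\int c\langle\nabla f,v\rangle\dd\PP$. Since $\eps/\gamma\to0$, we may replace $S_v$ by $\zeta_v$. Thus
\begin{equation}\label{eq:ibp2}
\E\big[F_n\big(\psi(b\cdot\xi)\zeta_v-\langle\nabla\varphi_b,v\rangle\psi'(b\cdot\xi)\big)\big]\to\int h(|\nabla\varphi_b|^2)\langle\nabla f,v\rangle\dd\PP .
\end{equation}

\emph{Step 2: measurable directions.} Both sides of \eqref{eq:ibp2} are linear in $v$ and bounded by $C_b\|v\|_{p'}$, uniformly in $n$. So \eqref{eq:ibp2} holds for all $v\in\cT$. Apply it to the fields $1_Ev\in\cT$, with $E$ ranging over a finite Borel partition of $\cP$, and sum. It follows that \eqref{eq:ibp2} also holds when $b=b(\mu)$ is a simple function.

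Let $\delta>0$. Since $e_\mu\in T_\mu$, there is a simple $b$ with $\|e-\nabla\varphi_b\|_{p'}<\delta$. Indeed, list the finitely supported rational sequences. At $\mu$, take the first of the first $J$ entries with $|e_\mu-\nabla\varphi_b|_\mu<\delta/2$, or $0$ if there is none, and choose $J$ large.

Take $v=ae$. By Lemma~\ref{lem:gauss}(2), the factor multiplying $F_n$ in \eqref{eq:ibp2} differs from $a(\zeta\psi(\zeta)-\psi'(\zeta))$ by at most $C(|e-\nabla\varphi_b|_\mu+\sqrt\gamma|b|)$ in $L^{\bar p'}(q_\mu)$. Also $|h(|\nabla\varphi_b|^2)-h(1)|\le C|e-\nabla\varphi_b|$ where $a\ne0$. Use \eqref{eq:holder}, let $n\to\infty$, and then let $\delta\to0$. We obtain
\[
\E\big[F_n\,a(X)(\zeta\psi(\zeta)-\psi'(\zeta))\big]\to\EE\psi(Y_1)\int a\langle\nabla f,e\rangle\dd\PP .
\]

\emph{Step 3: Stein's equation.} For $\chi\in C_b^1$, the equation $t\psi(t)-\psi'(t)=\chi(t)-\EE\chi(Y_1)$ has a solution $\psi\in C_b^2$ \cite[Lemma 2.4]{CGS}. Gaussian integration by parts gives $\EE\psi(Y_1)=\EE[Y_1\chi(Y_1)]$. This proves \eqref{eq:stein}.
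\end{proof}

The case $f_n=0$ gives the Bernstein--von Mises theorem: given $Z$, the tangential part of the noise is asymptotically standard normal.

\begin{lemma}\label{lem:bvm}
Let $e$, $a$ and $\zeta$ be as in Proposition~\ref{prop:stein}. Let $\theta\in C_c^\infty(\R)$ and $\chi_\theta(t)=\EE\theta(t-Y_2)$. Under $\hQ_n$:
\begin{enumerate}
\item $h(X)-h(X')\to0$ in probability, for every Borel $h:\cP\to\R$;
\item $\hE[a(X)(\chi(\zeta)-\EE\chi(Y_1))\mid Z]\to0$ in $L^1$, for every $\chi\in C_b^1(\R)$;
\item $a(X)\big(\hE[\theta(\zeta-\zeta')\mid X,I,Z]-\chi_\theta(\zeta)\big)\to0$ in $L^t$, for every $t<\infty$;
\item $\hE[a(X)\theta(\zeta-\zeta')]\to\EE\theta(Y)\int a\dd\PP$. This also holds for $\theta\in C_c(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Both $X(\varphi_\alpha)-Z_\alpha$ and $X'(\varphi_\alpha)-Z_\alpha$ tend to zero in probability. The common law of $X$ and $X'$ tends to $\PP$ in total variation. By Lemma~\ref{lem:sep}, $\dW(X,X')\to0$ in probability. Now approximate $h$ in $\PP$-measure by Lipschitz functions.

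2. Let $U_n(Z)$ be the sign of the conditional expectation. Apply Proposition~\ref{prop:stein} with $f_n=0$ and $u_n=\eps U_n$, so that $F_n=U_n(Z)$ and $f=0$. The integrand in \eqref{eq:stein} is bounded, so \eqref{eq:TV} allows us to replace $\E$ by $\hE$.

3. Write $\theta(t)=\int\tilde\theta(s)e^{\mathrm ist}\dd s$ with $\tilde\theta\in L^1(\R)$. By conditional independence,
\begin{multline*}
\big|\hE[a(X')\theta(\zeta-\zeta')\mid X,I,Z]-\chi_\theta(\zeta)\,\hE[a(X')\mid X,I,Z]\big|\\
\le\int|\tilde\theta(s)|\,\big|\hE[a(X')(e^{-\mathrm is\zeta'}-e^{-s^2/2})\mid Z]\big|\dd s .
\end{multline*}
The right side tends to zero in $L^1$, by part 2 and dominated convergence. By part 1 we may replace $a(X')$ by $a(X)$ on the left. All these quantities are bounded, so the convergence holds in every $L^t$.

4. Under $\Q_n$, and given $X=\mu$, the variable $\zeta$ is centred Gaussian with variance at most $1$. If $|e_\mu|=1$, this variance tends to $1$. To see this, approximate $e_\mu$ by $\nabla\varphi_b$ in Lemma~\ref{lem:gauss}(2), and note that $b\cdot\xi$ has variance at least $|\nabla\varphi_b|^2$. Part 3 and \eqref{eq:TV} now give the limit. It extends to $C_c(\R)$ by uniform approximation.
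\end{proof}

\begin{theorem}[$\Gamma$-Convergence]\label{thm:gamma}
Let $\PP$ be any Borel probability measure on $\cP$, and let $1<p<\infty$. Assume \ref{A1}, \ref{A2}, \ref{B1}, and one of \ref{C1} and \ref{C2}. Then, with probability one, $\cE_n$ $\Gamma$-converges to $\sigma_p\Ch_p$ in $\TL^p$.
\end{theorem}

The theorem follows from the next two lemmas.

\begin{lemma}[lim sup-inequality]\label{lem:limsup}
For each $f\in H^{1,p}$ there are $f_n\to f$ in $\TL^p$ with $\limsup_n\cE_n(f_n)\le\sigma_p\Ch_p(f)$.
\end{lemma}

\begin{proof}
Let $w=\nabla f$, $e=e_f$ and $\delta>0$. By Lemma~\ref{lem:sob}, there is $\Phi=\Psi(M_1,\dots,M_J)\in\cC_0$ with $\|\Phi-f\|_p+\|D\Phi-w\|_p<\delta$. Put $\Phi_n(i)=\Phi(\hat\mu_i)$, so that $\Phi_n\to\Phi$ in $\TL^p$. We use \eqref{eq:rep} with
\[
F=\eps^{-1}\big(\Psi(Z_1,\dots,Z_J)-\Phi_n(I)\big).
\]
Since $\Psi$ is Lipschitz, $F$ is bounded in $L^{2p}(\hQ_n)$.

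Let $b(\mu)=\nabla\Psi(M_1(\mu),\dots,M_J(\mu))$, so that $D\Phi=\nabla\varphi_b$. Outside $R$ we have $|\Phi_n(I)-\Phi(X)|\le Cr_n=o(\eps)$. Taylor's theorem therefore gives $F-b(X)\cdot\xi\to0$ in $\Q_n$-probability. By Lemma~\ref{lem:gauss}(2), $\limsup_n\|b(X)\cdot\xi-\zeta_w\|_{L^p(\Q_n)}\le C_p\delta$. Hence, by \eqref{eq:TV}, for every $L>0$,
\[
\limsup_n\big\||F-\zeta_w|\wedge L\big\|_{L^p(\hQ_n)}\le C_p\delta .
\]

Next, $\zeta_w=|w|(X)\zeta$, and $\zeta$ is tight. By Lemma~\ref{lem:bvm}(1), $\zeta_w-\zeta_w'-|w|(X)(\zeta-\zeta')\to0$ in probability. By Lemma~\ref{lem:bvm}(4), $|w|(X)(\zeta-\zeta')$ converges in law to $|w|(X)Y$, where $X\sim\PP$ and $Y$ are independent. It follows that
\[
\limsup_n\big\||F-F'|\wedge L\big\|_{L^p(\hQ_n)}\le\sigma_p^{1/p}\|w\|_p+2C_p\delta .
\]
The $L^{2p}$ bound lets us send $L\to\infty$. So $\limsup_n\cE_n(\Phi_n)^{1/p}\le\sigma_p^{1/p}\|w\|_p+2C_p\delta$. A diagonal argument as $\delta\to0$ completes the proof.
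\end{proof}

\begin{lemma}[lim inf-inequality]\label{lem:liminf}
Suppose that $f_n\to f$ in $\TL^p$, or that $(f_n)$ is uniformly bounded and $f_n\rightharpoonup f$. Then $\liminf_n\cE_n(f_n)\ge\sigma_p\Ch_p(f)$.
\end{lemma}

\begin{proof}
Truncation preserves $\TL^p$ convergence and does not increase $\cE_n$, and $\Ch_p$ is lower semicontinuous. So it is enough to treat the second case. Passing to a subsequence, we may assume that $\cE_n(f_n)\to\Lambda<\infty$.

Let $F=F_{f_n}$. By \eqref{eq:t1} and Lemma~\ref{lem:cells}(3), both $\hE|F|^p$ and $[F]_n$ are bounded. So Proposition~\ref{prop:stein} applies, and $f\in H^{1,p}$. Take $e=e_f$, a bounded Borel function $a$ vanishing on $\{e=0\}$, and an odd function $\theta\in C_c^\infty(\R)$. Set
\[
\Theta=\tfrac12\big(a(X)+a(X')\big)\theta(\zeta-\zeta').
\]
Exchanging the two copies changes the sign of $\Theta$. By parts 1 and 3 of Lemma~\ref{lem:bvm} and H\"older's inequality,
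\[
\hE[(F-F')\Theta]=2\hE[F\Theta]=2\hE[F\,a(X)\chi_\theta(\zeta)]+o(1).
\]
Since $F$ is bounded in $L^{\bar p}$ under both laws, \eqref{eq:TV} lets us replace the last $\hE$ by $\E$. As $\theta$ is odd, $\EE\chi_\theta(Y_1)=0$ and $2\EE[Y_1\chi_\theta(Y_1)]=\EE[Y\theta(Y)]$. Therefore \eqref{eq:stein} gives
\[
\hE[(F-F')\Theta]\to\EE[Y\theta(Y)]\int a|\nabla f|\dd\PP .
\]
By parts 1 and 4 of Lemma~\ref{lem:bvm}, $\|\Theta\|_{L^{p'}(\hQ_n)}\to\|\theta(Y)\|_{L^{p'}}\|a\|_{p'}$. H\"older's inequality and \eqref{eq:rep} now yield
\[
\EE[Y\theta(Y)]\int a|\nabla f|\dd\PP\le\Lambda^{1/p}\,\|\theta(Y)\|_{L^{p'}}\|a\|_{p'} .
\]
Let $\theta(Y)$ approach $|Y|^{p-2}Y$ and let $a$ approach $|\nabla f|^{p-1}$, both in $L^{p'}$. We obtain $\sigma_p^{1/p}\|\nabla f\|_p\le\Lambda^{1/p}$.
\end{proof}

\subsection{Convergence of Minimisers}

Suppose that the pairs $(\mu_i,y_i)$ are iid with $|y_i|\le1$, and that the labels $y_1,\dots,y_{\ell_n}$ are observed, where $\ell_n\le n$ is deterministic. Let $y(\mu)=\EE[y_1\mid\mu_1=\mu]$. For $\tau>0$, define
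\[
\mathcal J_n(f)=\frac1{\ell_n}\sum_{i\le\ell_n}(f(i)-y_i)^2+\tau\cE_n(f),\qquad
\mathcal J(f)=\|f-y\|_2^2+\tau\sigma_p\Ch_p(f).
\]
By truncation, the direct method and strict convexity, each functional has a unique minimiser, with values in $[-1,1]$.

\begin{theorem}[Consistency of Laplace Learning]\label{thm:learning}
Assume that $\ell_n\kappa_n\gg\log n$ and, almost surely, $\ell_n/n\gg\eps_n^p$. Both conditions hold if $\liminf_n\ell_n/n>0$. Then, with probability one, the minimisers $f_n$ of $\mathcal J_n$ converge in $\TL^p$ to the minimiser $f_*$ of $\mathcal J$.
\end{theorem}

\begin{proof}
\emph{Step 1: the fidelity term.} Apply Bernstein's inequality as in Lemma~\ref{lem:cells}. Almost surely, and uniformly over the cells,
\[
\frac1{\ell_n}\sum_{i\le\ell_n}1_{C_l}(\mu_i)=(1+o(1))\PP(C_l),\qquad
\frac1{\ell_n}\sum_{i\le\ell_n}y_i1_{C_l}(\mu_i)=\int_{C_l}y\dd\PP+o(\PP(C_l)).
\]
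Let $h_n:[n]\to[-1,1]$ have bounded energy. By \eqref{eq:t3}, the average of $|h_n-\bar h_n|^p$ over the labelled vertices is at most $Cn\eps^p/\ell_n\to0$. Its average over all vertices also tends to zero. Replace $h_n$ by $\bar h_n$, use the estimates above, and change back. This gives
\begin{equation}\label{eq:fid}
\mathcal J_n(h_n)=\E(h_n(I)-y(X))^2+\tau\cE_n(h_n)+K_n+o(1),
\end{equation}
where $K_n=\ell_n^{-1}\sum_{i\le\ell_n}y_i^2-\|y\|_2^2$ does not depend on $h_n$.

\emph{Step 2: convergence.} We have $\tau\cE_n(f_n)\le\mathcal J_n(0)\le1$. Take any subsequence along which $f_n\rightharpoonup f$. Then
\[
\E(f_n(I)-y(X))^2=\E(f_n(I)-f(X))^2+\|f-y\|_2^2+o(1).
\]
Compare $f_n$ with a recovery sequence for $f_*$, truncated to $[-1,1]$. By \eqref{eq:fid} and Lemma~\ref{lem:liminf},
\[
\mathcal J(f)+\limsup_n\E(f_n(I)-f(X))^2\le\mathcal J(f_*).
\]
Hence $f=f_*$ and the upper limit is zero. Since the functions are uniformly bounded, \eqref{eq:TLQ} gives $f_n\to f_*$ in $\TL^p$.
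\end{proof}

\subsection{The Laplace Operator on Wasserstein Space}

Let $p=2$. Then $\sigma_2=2$ and $\frac12\cE_n(f)=\langle f,\cL_nf\rangle_{2,n}=\hE|F_f|^2$. Let $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$ be the eigenvalues of $\cL_n$, and let
\[
\lambda_j=\inf_{V\subset H^{1,2},\ \dim V=j}\ \max_{f\in V,\ \|f\|_2=1}\Ch_2(f),
\]
with $\inf\emptyset=\infty$ and $\lambda_0=-\infty$. These numbers list the eigenvalues of $\Delta_\PP$ below its essential spectrum. If there are only finitely many, the remaining $\lambda_j$ equal the bottom of the essential spectrum.

\begin{theorem}[Spectral Convergence]\label{thm:spectral}
With probability one, the following hold.
\begin{enumerate}
\item Let $\phi:[0,\infty)\to\R$ be continuous and vanish at infinity. If $h_n\to h$ in $\TL^2$, then $\phi(\cL_n)h_n\to\phi(\Delta_\PP)h$ in $\TL^2$.
\item $\lambda_{j,n}\to\lambda_j$ for every $j\ge1$.
\item Suppose that $\lambda_{j-1}<\lambda_j=\dots=\lambda_{j'}<\lambda_{j'+1}$. Then each orthonormal basis of $\ker(\Delta_\PP-\lambda_j)$ is a $\TL^2$ limit of orthonormal bases of the span of the eigenvectors of $\cL_n$ with indices $j,\dots,j'$.
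\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: functional calculus.} First let $h$ be bounded and continuous, with $h_n(i)=h(\hat\mu_i)$. The function $(\Id+\cL_n)^{-1}h_n$ minimises $\|f-h_n\|_{2,n}^2+\frac12\cE_n(f)$. On uniformly bounded sequences this functional satisfies \eqref{eq:fid} with $y=h$, $\tau=\frac12$ and $K_n=0$. Step 2 of the previous proof shows that $(\Id+\cL_n)^{-1}h_n\to(\Id+\Delta_\PP)^{-1}h$.

The resolvents are contractions, so this extends to every convergent sequence $h_n\to h$. Iterating proves part 1 for polynomials in $(1+t)^{-1}$. These approximate $\phi$ uniformly.

\emph{Step 2: the upper bound.} Let $f_n$ and $h_n$ be recovery sequences for $f,h\in H^{1,2}$. By the parallelogram identity,
\[
\cE_n(f_n+h_n)+\cE_n(f_n-h_n)\to\cE_\infty(f+h)+\cE_\infty(f-h).
\]
By Lemma~\ref{lem:liminf}, each of the two terms converges separately. So the bilinear forms converge along recovery sequences, and so do the inner products. Applying this to a basis of $V$ gives $\limsup_n\lambda_{j,n}\le\lambda_j$.

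\emph{Step 3: a uniform bound.} Suppose that $\lambda_{j,n}\to\lambda<\infty$ along a subsequence. Let $f$ be one of the first $j$ orthonormal eigenvectors. Then $(Wf)(i)=\int u_fq_i\dd z$ and $Wf=(1-O(\eps^2))f$. If $\mu_i$ and $\mu_{i'}$ share a cell, Lemma~\ref{lem:gauss}(1) therefore gives
\[
|f(i)-f(i')|\le2\|f\|_\infty\|q_i-q_{i'}\|_{L^1}=o(\|f\|_\infty).
\]
So $|f|\ge\|f\|_\infty/2$ on an entire cell, and $\|f\|_\infty^2\le8/\kappa_n$. Let $V_n$ be the span of these $j$ eigenvectors. Every unit vector $f\in V_n$ then satisfies $\|f\|_\infty^2\le8j/\kappa_n$.

\emph{Step 4: the lower bound.} Suppose that $\mu$ and $\mu_i$ share a cell, and let $|v|_\mu\le1$. By Lemma~\ref{lem:gauss},
\[
\int S_v^2\,\frac{q_\mu^2}{q_i}\dd z\le\|S_v\|_{L^2(q_\mu)}^2+\|S_v\|^2_{L^4(q_\mu)}\Big\|\frac{q_\mu}{q_i}-1\Big\|_{L^2(q_\mu)}\le1+o(1),
\]
uniformly. The Cauchy--Schwarz inequality in \eqref{eq:g} gives the Cram\'er--Rao bound
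\[
|Dg_f(\mu)|^2\le(1+o(1))\|F_f(i,\cdot)\|^2_{L^2(q_i)} .
\]
On $R$ we have $|Dg_f|\le C\|f\|_\infty/\eps$. Integrating, and using Step 3 and Lemma~\ref{lem:cells}, we get
\[
\Ch_2(g_f)\le(1+o(1))\langle f,\cL_nf\rangle_{2,n}+\frac{Cj\,\PP(R)}{\kappa_n\eps^2}\le\lambda+o(1),
\]
uniformly over unit vectors $f\in V_n$. By \eqref{eq:t1} and \eqref{eq:t2}, $\|g_f\|_2\to1$ uniformly as well. The map $f\mapsto g_f$ is linear, so the image of $V_n$ has dimension $j$ for large $n$. Hence $\lambda_j\le\lambda$, which proves part 2.

\emph{Step 5: eigenspaces.} Choose a continuous $\phi$ that equals $1$ near $\lambda_j$ and has compact support in $(\lambda_{j-1},\lambda_{j'+1})$. By part 2, for large $n$ the operator $\phi(\cL_n)$ is the projection onto the span in part 3. Apply it to sequences converging to the given basis, use part 1, and orthonormalise.
\end{proof}

\section{Failure of the Usual Weights}\label{sec:example}

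We now show why the weights had to be changed. Let $\eta\ge0$ be continuous, non-increasing and compactly supported, with $\eta(0)>0$. Consider the energy of \cite{AORST}, with exact observations $\hat\mu_i=\mu_i$ and a deterministic normalisation $c_n>0$:
\[
\tilde\cE_n(f)=\frac{c_n}{n^2}\sum_{i,j=1}^n\eta\Big(\frac{\dW(\mu_i,\mu_j)}{\eps_n}\Big)|f(i)-f(j)|^p .
\]
Call $c_n$ \emph{admissible} if the restriction of each bounded Lipschitz function has bounded expected energy. In dimension $d$, the standard choice $c_n=\eps_n^{-d-p}$ is admissible.

\begin{proposition}\label{prop:example}
There is a measure $\PP$ with the following properties.
\begin{enumerate}
\item It is concentrated on measures on $(0,1)$ whose densities are uniformly Lipschitz and uniformly bounded above and away from zero.
\item $\Delta_\PP$ has compact resolvent, and $\Ch_p$ is not identically zero on $H^{1,p}$.
\item For every $\eta$, every deterministic $\eps_n\to0$, every admissible $c_n$ and every $f\in L^p(\PP)$, there are $f_n$ with $f_n\to f$ in $\TL^p$ and $\tilde\cE_n(f_n)\to0$, both in probability.
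\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the measure.} Let $t_1,t_2,\dots$ be iid with density $\rho(t)=(2+t)/4$ on $[-1,1]$, and put $x_j=t_j/(10j^4)$. Let $\PP$ be the law of the measure with quantile function
\[
Q(s)=s+\sqrt2\sum_{j\ge1}x_j\sin(j\pi s),\qquad s\in(0,1).
\]
Then $|Q'-1|\le0.6$ and $Q''$ is uniformly bounded, which gives 1. In the coordinates $x$, the distance $\dW$ is the $\ell^2$ distance.

For $\Phi\in\cC$, Bessel's inequality gives $\sum_j|\partial_{x_j}\Phi|^2\le|D\Phi|^2$. The Efron--Stein inequality and the one-dimensional Poincar\'e inequality then give
\[
\|\Phi-\EE[\Phi\mid x_1,\dots,x_J]\|_2\le CJ^{-4}\|D\Phi\|_2 .
\]
Together with Rellich's theorem in the first $J$ variables and Theorem~\ref{thm:FSS}, this shows that $H^{1,2}\subset L^2(\PP)$ is compact. Similarly, the Poincar\'e inequality in $x_1$ gives $\|f-\EE[f\mid x_2,x_3,\dots]\|_p^p\le C\Ch_p(f)$. So $\Ch_p(x_1)>0$, and 2 holds.

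\emph{Step 2: expected energies.} Let $\tilde\PP$ be defined like $\PP$, with $\rho$ replaced by $\rho^2/\int\rho^2$. Let $\Phi$ be a $C^1$ function of $(x_1,\dots,x_J)$, and let $\rho_J$ be the density of this vector under $\PP$. Integrating out the other coordinates gives
\[
\EE\tilde\cE_n(\Phi)=\int_{\R^J}\eta_n(|h|)\int_{\R^J}|\Phi(x+h)-\Phi(x)|^p\rho_J(x)\rho_J(x+h)\dd x\dd h,
\]
for a radial kernel $\eta_n\ge0$ supported in $\{|h|\le C\eps_n\}$. As $h\to0$, the inner integral is $\int|\nabla\Phi\cdot h|^p\rho_J^2\dd x+o(|h|^p)$. Average over the directions of $h$ and compare with the case $\Phi=x_1$. This gives
\[
\EE\tilde\cE_n(\Phi)=\EE\tilde\cE_n(x_1)\Big(\int|\nabla\Phi|^p\dd\tilde\PP+o(1)\Big).
\]
By admissibility, $\limsup_n\EE\tilde\cE_n(\Phi)\le C\int|\nabla\Phi|^p\dd\tilde\PP$, with $C$ independent of $J$ and $\Phi$.

\emph{Step 3: cutting out $\tilde\PP$.} The mean of $t_j$ is $1/6$ under $\PP$ and $4/13$ under $\tilde\PP$. Choose a smooth $\chi$ equal to $1$ on $(-\infty,1/5]$ and to $0$ on $[1/4,\infty)$. Set $\chi_L=\chi(\frac1L\sum_{j\le L}t_j)$. By the law of large numbers, $\chi_L\Phi\to\Phi$ in $L^p(\PP)$ as $L\to\infty$. By Hoeffding's inequality,
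\[
\int|\nabla(\chi_L\Phi)|^p\dd\tilde\PP\le C_\Phi L^{4p}e^{-cL}\to0 .
\]
The functions $\Phi$ are dense in $L^p(\PP)$. So there are $C^1$ functions $\Phi^j$ of finitely many coordinates with $\Phi^j\to f$ in $L^p(\PP)$ and $\limsup_n\EE\tilde\cE_n(\Phi^j)\to0$ as $j\to\infty$. Let $f_n$ be the restriction of $\Phi^{j(n)}$ to the sample, with $j(n)\to\infty$ slowly enough. Markov's inequality then gives 3.
\end{proof}

For this same $\PP$, Theorem~\ref{thm:spectral} recovers every eigenvalue and eigenspace of $\Delta_\PP$ from the sampled point clouds.

\begin{thebibliography}{99}
\small
\bibitem{ACD} L.~Ambrosio, M.~Colombo and S.~Di Marino. Sobolev spaces in metric measure spaces: reflexivity and lower semicontinuity of slope. \emph{Adv. Stud. Pure Math.} 67, 2015.
\bibitem{AORST} M.~C.~Antony Oliver, M.~Roberts, C.-B.~Sch\"onlieb and M.~Thorpe. Laplace Learning on Wasserstein space. arXiv:2511.13229, 2025.
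\bibitem{BE} Z.~Ben-Haim and Y.~C.~Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{BBS} G.~Bouchitt\'e, G.~Buttazzo and P.~Seppecher. Energies with respect to a measure and applications to low dimensional structures. \emph{Calc. Var. PDE} 5, 1997.
\bibitem{BS} L.~Bungert and D.~Slep\v cev. Convergence of graph Dirichlet energies and graph Laplacians on intersecting manifolds of varying dimensions. arXiv:2509.24458, 2025.
\bibitem{BIK} D.~Burago, S.~Ivanov and Y.~Kurylev. Spectral stability of metric-measure Laplacians. \emph{Israel J. Math.} 232, 2019.
\bibitem{BLS} A.~Butaev, L.~Luo and N.~Shanmugalingam. Construction of a Dirichlet form on metric measure spaces of controlled geometry. arXiv:2310.14436, 2023.
\bibitem{CGS} L.~H.~Y.~Chen, L.~Goldstein and Q.-M.~Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.
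\bibitem{CL} X.~Cheng and B.~Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386, 2022.
\bibitem{CH} R.~R.~Coifman and M.~J.~Hirn. Bi-stochastic kernels via asymmetric affinity functions. \emph{Appl. Comput. Harmon. Anal.} 35, 2013.
\bibitem{Dean} D.~S.~Dean. Langevin equation for the density of a system of interacting Langevin processes. \emph{J. Phys. A} 29, 1996.
\bibitem{Divol} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.
\bibitem{FSS} M.~Fornasier, G.~Savar\'e and G.~E.~Sodini. Density of subalgebras of Lipschitz functions in metric Sobolev spaces and applications to Wasserstein Sobolev spaces. \emph{J. Funct. Anal.} 285, 110153, 2023.
\bibitem{GTS} N.~Garc\'ia Trillos and D.~Slep\v cev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220, 2016.
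\bibitem{LHC} W.~Liu, J.~He and S.-F.~Chang. Large graph construction for scalable semi-supervised learning. \emph{ICML}, 2010.
\bibitem{MC} N.~F.~Marshall and R.~R.~Coifman. Manifold learning with bi-stochastic kernels. arXiv:1711.06711, 2017.
\bibitem{Rosa} P.~Rosa. Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939, 2026.
\bibitem{ST} D.~Slep\v cev and M.~Thorpe. Analysis of $p$-Laplacian regularization in semi-supervised learning. \emph{SIAM J. Math. Anal.} 51, 2019.
\bibitem{Sodini} G.~E.~Sodini. The general class of Wasserstein Sobolev spaces: density of cylinder functions, reflexivity, uniform convexity and Clarkson's inequalities. \emph{Calc. Var. PDE} 62, 2023.
\bibitem{Xu} L.~Xu. On the convergence of graph Laplacians with a symmetric divergence. arXiv:2607.05892, 2026.
\bibitem{ZKT} Z.~Zhong, Y.~Korolev and M.~Thorpe. Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515, 2026.
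\bibitem{ZGL} X.~Zhu, Z.~Ghahramani and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
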